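# Nearly Tight Approximation for Vector Bin Packing with Monotone Semialgebraic Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector bin packing when the unit cube is replaced by a bin of another shape. The bin is a fixed set $K=\{x: N(x)\le 1\}$. The load function $N$ is defined on a cone in $\mathbb R^r$ and is continuous, homogeneous, monotone, and positive away from the origin. The bin need not be convex.

We show that one parameter governs approximability: the dimension $\kappa$ of the largest cube that embeds in $K$ with all loads preserved. For every such bin we give a randomized $(1+\ln(2\kappa+1)+\epsilon)$-approximation. If the bin is also semialgebraic and $\kappa$ is large, an asymptotic ratio of $\ln\kappa-O(\ln\ln\kappa)$ is NP-hard.

The same algorithm has ratio $H_{r+1}+\epsilon$ for ordinary vector bin packing when the items have constant rank $r$, even if the number $d$ of dimensions is part of the input. With $r=d$, this improves the best published ratio for every fixed $d\ge4$. For strictly monotone loads, such as $\ell_p$ with $p<\infty$, the absolute ratio is $3/2+\epsilon$ in every fixed dimension. Finally, unless P = NP, a convex semialgebraic bin admits an asymptotic approximation scheme only if its load function is linear.

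## 1 Introduction

In $d$-dimensional vector bin packing ($d$-VP), vectors from $[0,1]^d$ must be divided into as few groups as possible, with the sum of each group staying in the unit cube. We consider the same task for a general bin.

Let $\Omega\subset\mathbb R^r$ be a closed convex cone that has nonempty interior and contains no line. A *load function* is a continuous map $N:\Omega\to\mathbb R_{\ge 0}$ such that, for $x,y\in\Omega$ and $\lambda\ge0$,
$$N(x)>0\ \text{ if }x\neq0,\qquad N(\lambda x)=\lambda N(x),\qquad N(x)\le N(x+y).$$
The set $K=\{x\in\Omega:N(x)\le1\}$ is a *bin*. In *$K$-packing* we receive rational items $v_1,\dots,v_n\in K$. A set of items is *feasible* if its sum lies in $K$, and we seek a partition into the fewest feasible sets. We call $K$ *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients.

The cube describes a server whose resources are limited independently. Other bins describe resources that interact, jobs of uncertain size, or a choice among several server models. We ask which property of the bin makes packing hard.

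**Definition 1.1.** The *cube index* $\kappa$ of $K$ is the largest $k$ for which some $u_1,\dots,u_k\in\Omega$ satisfy $N(u_1)=\dots=N(u_k)=N(u_1+\dots+u_k)=1$.

By monotonicity and homogeneity, such vectors satisfy
$$N\Big(\sum_i a_iu_i\Big)=\max_i a_i\qquad\text{for all }a\ge0, \tag{1.1}$$
so they span a copy of the $k$-dimensional cube. They are linearly independent: otherwise we could change $\max_i a_i$ near $a=(1,\dots,1)$ without changing the sum. Thus $1\le\kappa\le r$. Here are some examples.

| Items | Load $N$ | $\kappa$ |
|---|---|---|
| $x\in\mathbb R^d_{\ge0}$ | $\Vert x\Vert_\infty$ | $d$ |
| $x\in\mathbb R^d_{\ge0}$ | $\Vert x\Vert_p$, $0<p<\infty$ | $1$ |
| $x\in\mathbb R^d_{\ge0}$ | sum of the $h$ largest coordinates | $\lfloor d/h\rfloor$ |
| positive semidefinite $d\times d$ matrices | largest eigenvalue | $d$ |
| $(\mu,\sigma)$ with $\Vert\sigma\Vert_2\le\mu$ | $\mu+\Vert\sigma\Vert_2$ | $2$ |

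An algorithm has *absolute ratio* $\rho$ if it uses at most $\rho\,\mathrm{Opt}$ bins, and *asymptotic ratio* $\rho$ if it uses at most $\rho\,\mathrm{Opt}+o(\mathrm{Opt})$. For randomized algorithms we count the expected number of bins. An APTAS achieves asymptotic ratio $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. Our algorithms use an oracle that tells whether a set of items is feasible. For a fixed semialgebraic bin, this test takes polynomial time.

**Previous Results:** Fernandez de la Vega and Lueker [10] gave an APTAS for $d=1$ and ratio $d+\epsilon$ for $d$-VP. When $d$ is part of the input, ratio $d^{1-\epsilon}$ is hard to achieve [7, 4]. For fixed $d$, Chekuri and Khanna [7] obtained $O(\log d)$. Bansal, Caprara and Sviridenko [3] obtained $1+\ln d+\epsilon$ with the Round & Approx framework.

Bansal, Eliáš and Khan [4] showed that rounding items up to constantly many types can lose a factor $d$. They reached $(d+1)/2+\epsilon$ by rounding only in bins with slack and matching the other items. They also stated the bound $1.5+\ln\frac{d+1}{2}+\epsilon$, but Kulik, Mnich and Shachnai [15] found a flaw in its analysis. The latter authors introduced iterative randomized rounding for $d$-VP. It gives $4/3+\epsilon$ for $d=2$, and $1+\ln d-\chi(d)+\epsilon$ in general, where $0<\chi(d)<0.001$ for $d\ge4$.

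On the negative side, 2-VP has no APTAS unless P = NP [22, 18]. Sandeep [20] proved $\Omega(\log d)$ hardness for large fixed $d$. All these results concern the cube.

**Our Results and Techniques.** Our main result determines the best ratio for every semialgebraic bin, up to lower-order terms in $\kappa$.

**Theorem 1.1.** *Let $K$ be a fixed bin with cube index $\kappa$.*

*(a) For every constant $\epsilon>0$, $K$-packing has a randomized polynomial time algorithm with absolute ratio $1+\ln(2\kappa+1)+\epsilon$.*

*(b) There are absolute constants $c,\kappa_0$ with the following property. If $K$ is semialgebraic and $\kappa\ge\kappa_0$, then no polynomial time algorithm has asymptotic ratio $\ln\kappa-c\ln\ln\kappa$, unless P = NP (RP = NP for randomized algorithms).*

So high dimension, curvature and nonconvexity do not force a large ratio unless the bin contains a large cube.

The algorithm is the iterative rounding of [15]. We supply a way to solve the configuration LP for any monotone constraint, new structural lemmas, and a new analysis. Part (b) transfers hardness from the cube through (1.1). Sandeep's theorem would give $\Omega(\log\kappa)$ here. To get the leading constant, we include a proof of the sharper bound for the cube.

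Our analysis also improves the classical problem. Write $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 1.2.** *For all constants $r$ and $\epsilon>0$, there is a randomized polynomial time algorithm with absolute ratio $H_{r+1}+\epsilon$ for $d$-VP instances whose items span a space of dimension at most $r$. Here $d$ may be part of the input. The same ratio holds for every fixed bin in $\mathbb R^r$.*

For $r=d$, this is about $\ln d+0.577$ when $d$ is large. It beats the bounds above for all $d\ge4$; at $d=4$ it is $2.284$ instead of $2.386$. Since $H_{d+1}\le1.5+\ln\frac{d+1}2$, it also establishes the bound stated in [4, Theorem 1.3], with rank in place of dimension.

Call $N$ *strictly monotone* if $N(x)<N(x+y)$ for all $x,y\in\Omega$ with $y\ne0$.

**Theorem 1.3.** *For every fixed bin with a strictly monotone load and every constant $\epsilon>0$, there is a randomized polynomial time algorithm with absolute ratio $3/2+\epsilon$.*

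This covers $\ell_p$ loads for every finite $p$ and every fixed dimension. For them, Partition on a coordinate axis shows that an absolute ratio below $3/2$ is NP-hard.

Finally, among convex semialgebraic bins, only classical bin packing has an APTAS.

**Theorem 1.4.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for every convex semialgebraic bin $K$. If $N$ is linear on $\Omega$, then $K$-packing has an APTAS. Otherwise, asymptotic ratio $1+\epsilon_0$ is NP-hard.*

**Organization of the paper.** Section 2 collects tools and Section 3 outlines the argument. Section 4 solves the configuration LP, and Section 5 proves the structural results. Section 6 proves the upper bounds and Section 7 the lower bounds.

## 2 Preliminaries

Let $I$ be the set of items, which we may assume are nonzero, and let $m=\mathrm{Opt}(I)$. Write $v(S)=\sum_{i\in S}v_i$, and $x\preceq y$ if $y-x\in\Omega$. A set $S$ has *slack* $\delta$ if $N(v(S))\le1-\delta$.

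We treat two settings together.

- In the *fixed setting*, constants may depend on $K$ and $\epsilon$.
- In the *rank setting*, we work in the span $V\subseteq\mathbb R^d$ of the items, with $\Omega=V\cap\mathbb R^d_{\ge0}$ and $N=\|\cdot\|_\infty$. Constants may depend only on $r$ and $\epsilon$.

**Maximum-volume bases:** From a finite set of vectors, choose a basis of its span whose determinant has the largest absolute value. By Cramer's rule, every vector of the set has all its coordinates in $[-1,1]$ in this basis. This is Auerbach's classical argument; such bases are also called barycentric spanners [2].

**Lemma 2.1.** *There are a norm and a constant $\Lambda\ge1$ such that $N(x)\le\|x\|$ and $\sum_i\|x_i\|\le\Lambda N(\sum_i x_i)$ for all $x,x_1,x_2,\ldots\in\Omega$.*

*Proof.* In the fixed setting, a large multiple of the $\ell_\infty$ norm dominates $N$. Since $\Omega$ is closed and contains no line, some linear $\phi$ satisfies $\phi(x)\ge\|x\|$ on $\Omega$. By compactness, $\phi\le\Lambda N$ on $\Omega$ for some $\Lambda$.

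In the rank setting, use the $\ell_\infty$ norm. Choose a maximum-volume basis among the $d$ coordinate functionals restricted to $V$, and let $\phi$ be the sum of its members. Then $\|x\|\le\phi(x)\le rN(x)$ on $\Omega$, so we take $\Lambda=r$.

In both cases $\sum_i\|x_i\|\le\phi(\sum_ix_i)\le\Lambda N(\sum_ix_i)$. ∎

The *size* of a set is $s(S)=\sum_{i\in S}\|v_i\|$. Feasible sets have size at most $\Lambda$, and sets of size at most $1$ are feasible. Hence Next Fit packs any set $S$ in at most $2s(S)+1$ bins.

**Configuration LP:** For $J\subseteq I$, the program $\mathrm{LP}(J)$ has a variable for each feasible $C\subseteq J$:
$$\min\Big\{\sum_Cx_C:\ \sum_{C\ni i}x_C\ge1\ \ \forall i\in J,\ \ x\ge0\Big\}.$$
Its dual separation problem is a knapsack problem: given nonnegative profits, find a most profitable feasible set. A polynomial time approximation scheme (PTAS) for that problem yields a $(1+\epsilon)$-approximate LP solution of polynomial support in polynomial time [14, 3].

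**Two inequalities:** Consider independent 0/1 variables with means $\pi_1,\pi_2,\dots$. Harris's inequality says that $\mathbb E\prod_if_i\ge\prod_i\mathbb Ef_i$ for nonnegative increasing functions $f_i$ of these variables. If flipping variable $j$ changes $f$ by at most $c_j$, the Efron–Stein inequality gives $\mathrm{Var}f\le\sum_j\pi_jc_j^2$.

## 3 Overview and Roadmap

As in [4], the useful distinction is between sets with slack and sets without it. In a set with slack, items can be exchanged for similar ones. So if only a $p$ fraction of the items of many such sets survive, the survivors can be regrouped into about a $p$ fraction of the bins. Without slack, regrouping may be impossible.

**Definition 3.1.** Fix constants $\beta,\delta>0$. A feasible set is *$k$-simple* if it is a disjoint union $F\cup P$ such that

- every item of $F$ has norm at least $\beta$,
- $P$ has slack $\delta$, and
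- either $|F|\le k-1$, or $|F|\le k$ and $P=\emptyset$.

**Lemma 3.1. (Structural lemma)** *For every $\epsilon>0$ there are constants $\beta,\delta>0$ such that every feasible set $C$ has the following properties.*

*(a) In the fixed setting, $C$ splits into at most $2\kappa+1$ sets that are 1-simple.*

*(b) In both settings, $C\setminus Z$ is $(r+1)$-simple for some $Z\subseteq C$ with $s(Z)\le\epsilon$.*

*(c) In the fixed setting with $N$ strictly monotone, $C\setminus Z$ is 2-simple for some $Z\subseteq C$ with $s(Z)\le\epsilon$.*

Part (b) is a coordinate-free relative of [4, Lemma 6.6].

**Using the structure:** The algorithm repeatedly solves the LP on the unpacked items and samples a few bins from the solution. It never computes the decompositions above, which serve only to bound the successive LP values.

Suppose that each item has survived with probability at most $p$. We show that a $k$-simple set then accounts for at most $1-(1-p)^k$ bins, up to a lower-order error. In effect, its slack part behaves like one more item. Integrating over the run of the algorithm gives $H_k$. Harmonic numbers arise in a similar way in the Steiner tree algorithm of [6].

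**Lower bounds:** We build hard set systems with sets of size $k$ in which each element lies in only polylog$(k)$ sets. We then embed them in a cube of dimension $k\cdot$polylog$(k)$, and use (1.1) to move the instance into $K$.

## 4 Knapsack with a Monotone Constraint

The scheme of Frieze and Clarke [12] and its extension to low-rank quadratic constraints [8] solve a relaxation that uses the form of the constraint. We only have an oracle. We therefore look for a set whose sum is dominated, in the order $\preceq$, by the sum of an optimal set.

Let $B$ be a linearly independent set of items. Item $i$ is *$B$-bounded* if $v_i=\sum_{b\in B}\alpha_{ib}v_b$ with all $|\alpha_{ib}|\le1$. The *signature* of a set $S$ of $B$-bounded items is the integer vector $(\sum_{i\in S}\lfloor n\alpha_{ib}\rfloor)_{b\in B}$. There are at most $(2n^2+1)^r$ signatures.

**Lemma 4.1.** *Let $B$ be a maximum-volume basis of a set $S$ of items. If a set $S'$ of $B$-bounded items has the same signature as $S\setminus B$, then $v(S')\preceq v(S)$.*

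*Proof.* Let $\sigma$ be the common signature. In the basis $B$, coordinate $b$ of $v(S')$ is at most $\sigma_b/n+1$. Coordinate $b$ of $v(S)=v(S\setminus B)+v(B)$ is at least $\sigma_b/n+1$. So $v(S)-v(S')$ is a nonnegative combination of items. ∎

**Lemma 4.2.** *The knapsack problem has a PTAS in both settings.*

*Proof.* Let $g=\lceil r/\epsilon\rceil$. Enumerate all sets $G$ of at most $g$ items and all linearly independent sets $B$. For each signature, use dynamic programming to find a most profitable set $S'$ of $B$-bounded items outside $G$ with that signature. Return the best feasible set $G\cup S'$.

Let $C$ be optimal. If $|C|\le g$, it is enumerated. Otherwise, let $G$ be its $g$ most profitable items, and let $B$ be a maximum-volume basis of $S=C\setminus G$. Then $B$ carries at most an $r/g\le\epsilon$ fraction of the profit of $C$. The set $S'$ found for the signature of $S\setminus B$ is at least as profitable as $S\setminus B$. By Lemma 4.1, $G\cup S'$ is feasible. ∎

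**Lemma 4.3.** *If $m$ is at most a given constant, a packing in $m+1$ bins can be found in polynomial time.*

*Proof.* Guess $m$. At most $\Lambda rm^2$ items have norm above $1/(rm)$, so we can guess their bins in an optimal packing. Let $S_j$ be the set of other items in optimal bin $j$, and guess a maximum-volume basis $B_j$ of $S_j$. The union of these bases has size at most $1$ and goes in one extra bin.

Consider assignments of the remaining items in which bin $j$ receives only $B_j$-bounded items. Dynamic programming finds one assignment for each attainable $m$-tuple of signatures, and we test each of them. By Lemma 4.1, the one with the signatures of the sets $S_j\setminus B_j$ is feasible. ∎

## 5 Structure of Feasible Sets

### 5.1 Proof of Lemma 3.1

Decreasing $\beta$ or $\delta$ preserves simplicity, so we may choose them separately for each part.

**(a)** There is $\delta\in(0,\frac12]$ such that no $\kappa+1$ vectors of $\Omega$, each of load above $1-\delta$, have their sum in $K$. Otherwise, since $K$ is compact and $N$ is continuous, a limit of such tuples would contradict the maximality of $\kappa$.

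Add the items of $C$ one at a time to a group. Whenever the load of the group exceeds $1-\delta$, close it and start a new one. At most $\kappa$ groups are closed. Split each closed group into its last item and the rest.

Together with the final open group, this gives at most $2\kappa+1$ sets. Each has slack $\delta$ or is a single item of load above $1/2$. Take $\beta=1/2$.

**(b)** Let $\beta=\epsilon/(2r)$. Divide $C$ into chunks as follows. Each item of norm at least $\beta$ is a chunk. The other items form chunks of size in $[\beta,2\beta)$, except for at most one smaller chunk. There are at most $\Gamma=\Lambda/\beta+1$ chunks.

Choose a maximum-volume basis among the sums of the chunks, and let $b$ be the sum of its members. The sum of each chunk has coordinates at most $1$ in this basis, so it is $\preceq b$. Hence $v(C)\preceq\Gamma b$.

Let $P$ consist of the items outside the basis chunks. Then
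$$v(P)=v(C)-b\preceq(1-1/\Gamma)\,v(C),$$
so $P$ has slack $\delta=1/\Gamma$. Let $F$ consist of the items of norm at least $\beta$ in the basis chunks, and $Z$ of their other items. Then $|F|\le r$ and $s(Z)\le2\beta r=\epsilon$.

**(c)** Let $\beta=\epsilon/2$. The pairs $(x,y)\in\Omega^2$ with $x+y\in K$ and $\|y\|\ge\beta/\Lambda$ form a compact set on which $N(x)<1$. So $N(x)\le1-\delta$ on this set, for some $\delta>0$.

If $C$ has an item of norm at least $\beta$, let it form $F$; the rest has slack $\delta$. Suppose there is no such item. If $s(C)\le\epsilon$, take $Z=C$. Otherwise take $Z\subseteq C$ with $\beta\le s(Z)\le\epsilon$. Lemma 2.1 gives $\|v(Z)\|\ge\beta/\Lambda$, so $C\setminus Z$ has slack $\delta$. ∎

### 5.2 Types and patterns

Given $\delta$, choose a constant $\eta\in(0,1)$ such that
$$|N(x)-N(y)|\le\delta/2\quad\text{for all }x,y\in\Omega\text{ with }\|x\|,\|y\|\le6\Lambda\text{ and }\|x-y\|\le12\Lambda\eta. \tag{5.1}$$
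In the rank setting $N$ is 1-Lipschitz, so $\eta$ does not depend on the instance.

Choose an $\eta$-net among the unit vectors of $\Omega$, with at most $T=(3/\eta)^r$ points. Put $\theta=\eta/T$. For item $i$, fix a net point $u$ within distance $\eta$ of $v_i/\|v_i\|$. We give the item a type $\tau$, a weight $w_i$ and a representative $u_\tau$:

- If $\|v_i\|\le\theta$, the type is $u$ and is called *tiny*. Here $w_i=\|v_i\|/\theta$ and $u_\tau=\theta u$.
- If $\theta(1+\eta)^j<\|v_i\|\le\theta(1+\eta)^{j+1}$ with $j\ge0$, the type is $(u,j)$. Here $w_i=1$ and $u_\tau=\theta(1+\eta)^ju$.

In both cases
$$\|v_i-w_iu_\tau\|\le2\eta\|v_i\|,\qquad w_i\|u_\tau\|\le\|v_i\|\le2w_i\|u_\tau\|,\qquad w_i\le\|v_i\|/\theta.$$

Let $w_\tau(S)$ be the total weight of type $\tau$ in $S$. The *pattern* of a feasible set $P$ is the vector $a$ with $a_\tau=\lceil w_\tau(P)\rceil$. The numbers of types and patterns are bounded by constants.

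**Lemma 5.1.** *Let $P$ have slack $\delta$ and pattern $a$, and let $h\ge0$ be an integer. Any set $Q$ with $w_\tau(Q)\le ha_\tau$ for all $\tau$ can be packed in $h$ bins.*

*Proof.* Distribute each type separately, moving to the next bin once the current one holds weight at least $a_\tau$ of that type. This uses at most $h$ bins. Each resulting bin $Q'$ has $w_\tau(Q')\le w_\tau(P)+2$ for tiny types, and $w_\tau(Q')\le w_\tau(P)$ for the others. Hence
$$y:=\sum_\tau w_\tau(Q')u_\tau\ \preceq\ z:=\sum_\tau w_\tau(P)u_\tau+2\sum_{\tau\text{ tiny}}u_\tau .$$
We have $\|y\|,\|z\|\le s(P)+2T\theta\le3\Lambda$, and likewise $s(Q')\le6\Lambda$. Therefore $\|v(Q')-y\|\le12\Lambda\eta$ and $\|z-v(P)\|\le4\Lambda\eta$. By (5.1) and monotonicity,
$$N(v(Q'))\le N(y)+\delta/2\le N(z)+\delta/2\le N(v(P))+\delta\le1.\qquad∎$$

## 6 Approximation by Iterative Rounding

Assume $\epsilon<1$, and let $R=\lceil\epsilon^{-1}\ln(\Lambda/\epsilon)\rceil$.

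> **Algorithm 1** (after [15])
>
> **A. Sampling stage.** Set $J_0=I$. For $t=0,\dots,R-1$:
>
> A1. Find a solution $x$ of $\mathrm{LP}(J_t)$ of value at most $(1+\epsilon)\mathrm{Opt}(J_t)$, with all $x_C\le1$.
>
> A2. Select each $C$ independently with probability $\epsilon x_C$, and open a bin for it. An item in several selected sets is kept in one of them.
>
> A3. Let $J_{t+1}$ be the items of $J_t$ that lie in no selected set.
>
> **B. Final stage.** Pack $J_R$ by Next Fit.

Step A1 takes polynomial time by Lemma 4.2. Given the past, an item $i$ survives a round with probability $\prod_{C\ni i}(1-\epsilon x_C)\le e^{-\epsilon}$. So it lies in $J_t$ with probability at most $p_t=e^{-\epsilon t}$. Put
$$g_k(p)=1-(1-p)^k.$$

### 6.1 The residual instance

The LP solutions depend on all earlier choices, so the fates of different items are correlated. The next lemma gives the one-sided control that we need.

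**Lemma 6.1.** *Let $\lambda_S\ge0$ be weights on sets $S$ of at most $k$ items, with total $\lambda$. Suppose that $\sum_{S\ni i}\lambda_S=O(\|v_i\|)$ for every item $i$. Then, for $t\le R$, the variable $Y=\sum_S\lambda_S\mathbf 1[S\cap J_t\ne\emptyset]$ satisfies*
$$\mathbb E\,(Y-g_k(p_t)\lambda)^+=O(\sqrt m).$$

*Proof.* For $0\le j\le t$, let $q_j=1-e^{-\epsilon(t-j)}$ and
$$\Psi_j=\sum_S\lambda_S\big(1-q_j^{|S\cap J_j|}\big),$$
with $0^0=1$. Then $\Psi_t=Y$ and $\Psi_0\le g_k(p_t)\lambda$.

Condition on the history before round $j$. For $i\in J_j$, let $f_i=1$ if $i$ is packed in round $j$, and $f_i=q_{j+1}$ otherwise. Each $f_i$ is a nonnegative increasing function of the selections, and
$$\mathbb Ef_i\ge1-(1-q_{j+1})e^{-\epsilon}=q_j.$$
Harris's inequality gives
$$\mathbb E\,q_{j+1}^{|S\cap J_{j+1}|}=\mathbb E\prod_{i\in S\cap J_j}f_i\ \ge\ q_j^{|S\cap J_j|}.$$
Thus $\Psi$ is a supermartingale.

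Changing the decision for one set $C$ changes $\Psi_{j+1}$ by at most $\sum_{i\in C}\sum_{S\ni i}\lambda_S=O(s(C))=O(1)$. The selection probabilities sum to $O(m)$. By Efron–Stein, the conditional variance of $\Psi_{j+1}$ is $O(m)$.

Consequently $\Psi_t-\Psi_0$ is at most a sum of $t=O(1)$ martingale differences, each with second moment $O(m)$. The lemma follows from Cauchy–Schwarz. ∎

**Lemma 6.2.** *Let $I'\subseteq I$ be a disjoint union of $M$ sets that are $k$-simple. Then, for $t\le R$,*
$$\mathbb E\,\mathrm{Opt}(I'\cap J_t)\le g_k(p_t)M+O(\sqrt m).$$

*Proof.* Write the sets as $F_j\cup P_j$, and group them by the pattern of $P_j$. There are constantly many groups, so we may assume that all $P_j$ have the same pattern $a$.

Call $j$ *alive* if $F_j$ meets $J_t$, and let $A$ be the number of alive indices. For each alive $j$, pack $(F_j\cup P_j)\cap J_t$ in its own bin.

If $a=0$, every $P_j$ is empty and nothing remains. Lemma 6.1 bounds $A$, using weight $1$ on each $F_j$.

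Otherwise $|F_j|\le k-1$ for all $j$. Let $Q$ be the set of remaining survivors, which all lie in the sets $P_j$. By Lemma 5.1, the total number of bins is at most
$$1+\max_{\tau:\,a_\tau>0}Y_\tau,\qquad\text{where } Y_\tau=A+\frac{w_\tau(Q)}{a_\tau}.$$

Fix such a type $\tau$. For each $j$, put weight $w_i/a_\tau$ on $F_j\cup\{i\}$ for every $i\in P_j$ of type $\tau$. Put the remaining weight $1-w_\tau(P_j)/a_\tau$ on $F_j$.

Consider the weight of those sets of index $j$ that meet $J_t$. It is $1$ if $j$ is alive, and $w_\tau(P_j\cap J_t)/a_\tau$ otherwise. So $Y_\tau$ is exactly the variable $Y$ of Lemma 6.1, with $\lambda=M$.

The weight through an item $i$ is at most $\|v_i\|/\min(\beta,\theta)$, so that lemma applies. Summing its error bound over the constantly many types completes the proof. ∎

### 6.2 Proof of Theorems 1.1(a), 1.2 and 1.3

We claim that in each case
$$\mathbb E\,\mathrm{Opt}(J_t)\le\big(g(p_t)+2\epsilon p_t\big)m+O(\sqrt m) \tag{6.1}$$
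for a nondecreasing function $g:[0,1]\to[0,1]$.

For Theorem 1.1(a), apply Lemma 3.1(a) to the bins of an optimal packing, and then Lemma 6.2 with $k=1$. Since also $\mathrm{Opt}(J_t)\le m$, we get (6.1) with $g(p)=\min\{1,(2\kappa+1)p\}$.

For Theorems 1.2 and 1.3, use parts (b) and (c) instead. The removed sets $Z$ have total size at most $\epsilon m$, so Next Fit packs their survivors in at most $2\epsilon p_tm+1$ bins in expectation. Lemma 6.2 handles the other items. We get (6.1) with $g=g_{r+1}$ and $g=g_2$, respectively.

Let $\rho=\int_0^1g(p)\,\frac{dp}p$. In the three cases $\rho$ equals $1+\ln(2\kappa+1)$, $H_{r+1}$ and $3/2$. By monotonicity,
$$\sum_t\epsilon g(p_t)\le\rho+\epsilon,\qquad\sum_t\epsilon p_t\le1+\epsilon.$$

Round $t$ opens at most $\epsilon(1+\epsilon)\,\mathbb E\,\mathrm{Opt}(J_t)$ bins in expectation. The final stage opens at most $2p_R\Lambda m+1\le2\epsilon m+1$ in expectation. The total is at most $(1+14\epsilon)\rho m+O(\sqrt m)$.

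This is at most $(1+15\epsilon)\rho m$ once $m$ exceeds a constant $m_0$. We also test whether one bin suffices, run Lemma 4.3 with the bound $m_0$, and return the best packing found. For $2\le m\le m_0$, it has at most $m+1\le\frac32m\le\rho m$ bins. Rescaling $\epsilon$ finishes the proof. ∎

## 7 Hardness of Approximation

### 7.1 Hard set systems

We follow the route of [20], first constructing set systems with small intersections and then embedding them. The construction uses Feige's partition systems [9], with constant parameters as in [21]. Randomized constructions with small intersections go back to [16]. We start from the following consequence of [1, 19], stated in [20, Theorem 2.7].

**Theorem 7.1. (Label Cover)** *There is an integer $c_1\ge1$ such that the following is NP-hard for every fixed $\nu\in(0,\frac12]$. We are given a biregular bipartite graph $(X,Y,E)$ and maps $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for $xy\in E$. Degrees and alphabet sizes are at most $\nu^{-c_1}$. A labeling satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. We must distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\nu$ fraction.*

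Two distinct elements of a set system are *adjacent* if some set contains both. A *clique* is a set of pairwise adjacent elements.

**Lemma 7.1.** *For every large integer $t$ there are $k\le e^tt^{O(1)}$ and $D\le t^{O(1)}$ for which the following is NP-hard. We are given an integer $M$ and a set system on a ground set $U$. Sets have at most $k$ elements, and each element lies in at most $D$ sets. We must distinguish:*

- *Yes: $M$ sets cover $U$.*
- *No: $tM$ cliques cannot cover $U$.*

*Proof.* Take $\nu=t^{-7}$, $A=t^{7c_1}$ and $L=\lceil e^tA^7\rceil$. Let $\Delta\le A$ be the degree of the vertices in $Y$.

*The gadget.* For every point $u\in[L^2]$, choose independent uniform values $j_u(a)\in[\Delta]$ for $a\in\Sigma_Y$, and $\ell_u(j,\sigma)\in[L]$ for $(j,\sigma)\in[\Delta]\times\Sigma_X$.

Consider maps $\pi_1,\dots,\pi_\Delta:\Sigma_X\to\Sigma_Y$ and sets $Z_{j\sigma}\subseteq[L]$. Call $u$ *missed* if no pair $(j,\sigma)$ has both $j_u(\pi_j(\sigma))=j$ and $\ell_u(j,\sigma)\in Z_{j\sigma}$. We want three properties:

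1. Each equation $\ell_u(j,\sigma)=\ell$ holds for at most $2L$ points.
2. Two such equations with different pairs $(j,\sigma)$ hold together for at most $t$ points.
3. For all choices of the $\pi_j$ and $Z_{j\sigma}$: if a fresh random point is missed with probability at least $e^{-t-3}$, then at least $e^{-t-3}L^2/2$ points are missed.

By Chernoff and union bounds, these fail with probability at most
$$A^2Le^{-L/3},\qquad A^4L^2/t!,\qquad A^{A^2}2^{A^2L}\exp(-e^{-t-3}L^2/8),$$
respectively. All three tend to $0$ as $t$ grows. Fix an outcome with these properties. Its size is constant, so it can be built into the reduction.

*The set system.* Let $U=Y\times[L^2]$ and $M=L|X|$, and number the neighbors of each $y$ from $1$ to $\Delta$. For $x\in X$, $\sigma\in\Sigma_X$ and $\ell\in[L]$, the set $S(x,\sigma,\ell)$ contains $(y,u)$ if, for some $j$,
$$x\text{ is the }j\text{th neighbor of }y,\qquad j_u(\pi_{xy}(\sigma))=j,\qquad\ell_u(j,\sigma)=\ell .$$
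Sets have at most $k=2AL$ elements, and each element lies in at most $D=A^2$ sets. Two different sets with the same $(x,\sigma)$ are disjoint. Any other two share at most $At$ elements.

Let $Q$ be a clique that is contained in no set. For a set $S$, take an element of $Q\setminus S$. The sets through this element cover $Q\cap S$, so $|Q\cap S|\le DAt$. If $|Q|\ge2$, the sets through any one element of $Q$ cover $Q$. Hence
$$|Q|\le D^2At=A^5t. \tag{7.1}$$

*Yes case.* Let the labels $\sigma_x,a_y$ satisfy all edges, and take the $M$ sets $S(x,\sigma_x,\ell)$. The element $(y,u)$ is covered by a set of the neighbor of $y$ numbered $j_u(a_y)$.

*No case.* Choose at most $tM$ sets. Let $z_{x\sigma}$ be the fraction of $\ell\in[L]$ for which $S(x,\sigma,\ell)$ is chosen, and let $z_x=\sum_\sigma z_{x\sigma}$. The average of $z_x$ is at most $t$. Call $x$ *heavy* if $z_x>t^4$. At most a $t^{-3}$ fraction of $X$ is heavy.

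Fix $y$ with neighbors $x_1,\dots,x_\Delta$. Put $\pi_j=\pi_{x_jy}$, and let $Z_{j\sigma}$ consist of those $\ell$ for which $S(x_j,\sigma,\ell)$ is chosen. Then $(y,u)$ is uncovered exactly when $u$ is missed.

For a fresh point $u$ and a label $a\in\Sigma_Y$, let $j=j_u(a)$. Let $p_{ya}$ be the probability that $\ell_u(j,\sigma)\in Z_{j\sigma}$ for some $\sigma\in\pi_j^{-1}(a)$. These events depend on disjoint sets of variables for different $a$. So a fresh point is missed with probability $\prod_a(1-p_{ya})$.

Let $f_y$ be the fraction of heavy neighbors of $y$, and let
$$q_{ya}=\frac1\Delta\sum_{j:\,x_j\text{ not heavy}}\ \sum_{\sigma\in\pi_j^{-1}(a)}z_{x_j\sigma}.$$
Then $p_{ya}\le f_y+q_{ya}$ and $\sum_ap_{ya}\le\frac1\Delta\sum_jz_{x_j}$. For a uniform $y$, biregularity gives $\mathbb Ef_y\le t^{-3}$ and $\mathbb E\sum_ap_{ya}\le t$.

We also have $\mathbb E\max_aq_{ya}\le\nu t^4=t^{-3}$. To see this, label each nonheavy $x$ randomly, giving each $\sigma$ probability at least $z_{x\sigma}/t^4$. Label each $y$ by a maximizer of $q_{ya}$. The expected fraction of satisfied edges is at least $t^{-4}\,\mathbb E\max_aq_{ya}$, and it is at most $\nu$.

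By Markov's inequality, at least a fraction $\frac1{t+1}-\frac4{t^2}\ge\frac1{2t}$ of the vertices $y$ satisfy
$$\sum_ap_{ya}\le t+1,\qquad f_y\le\frac1{2t},\qquad\max_aq_{ya}\le\frac1{2t}.$$
For such $y$, all $p_{ya}\le1/t$, and so
$$\prod_a(1-p_{ya})\ge e^{-(1+1/t)(t+1)}\ge e^{-t-3}.$$
Since $|Y|\ge|X|/A$, property 3 shows that the number of uncovered elements is at least
$$\frac{|Y|}{2t}\cdot\frac{e^{-t-3}L^2}2\ \ge\ \frac{MA^6}{4e^3t}\ >\ tM\cdot A^5t .$$

Now take any $tM$ cliques, and enlarge each one that is contained in a set to that set. By (7.1), the other cliques cannot cover what remains. ∎

### 7.2 Embedding in a cube

We use geometrically decreasing slacks, as in the lower bound for rounding in [4, Theorem 2.2]. We combine them with hashing modulo small primes [11].

**Lemma 7.2.** *Given a set system from Lemma 7.1, we can map its elements in polynomial time to rational vectors in $[0,1]^d$, where $d\le e^tt^{c_2}$ for an absolute constant $c_2$. Under this map every set of the system is feasible, and every feasible set is a clique.*

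*Proof.* Identify $U$ with $[n]$. Each element has fewer than $kD$ neighbors. Greedily divide $U$ into $kD$ classes, none containing an adjacent pair. A set meets a class at most once, so every element has at most $D$ neighbors in each class. Also choose greedily a map $\psi:U\to[(kD)^2]$ that separates any two elements with a common neighbor.

Let $h=\lceil D^2\log_2(kD)\rceil$. A *test* is specified by a class, one of the first $h$ primes, and a residue modulo that prime. It consists of the elements of the class whose $\psi$-value has that residue. The first $h$ primes are at most $h^2$, so there are at most $kDh^3$ tests.

For any $i,j\in U$, some test contains $i$ and at most one neighbor of $j$. Indeed, consider the neighbors of $j$ in the class of $i$. The product of the absolute pairwise differences of their $\psi$-values is positive and less than $2^h$. So one of the first $h$ primes does not divide it. Take this prime and the residue of $\psi(i)$.

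For a test $T$, call $j\notin T$ *tested* if it has at most one neighbor in $T$. Let $\varphi(j)$ be that neighbor, or $0$ if there is none. With $b=4k$, give $T$ two coordinates:

| Element | First coordinate | Second coordinate |
|---|---|---|
| $i\in T$ | $1-b^{-(i+1)}$ | $1-b^{-(n+1-i)}$ |
| tested $j$ | $b^{-(\varphi(j)+1)}/k$ | $b^{-(n+1-\varphi(j))}/k$ |
| any other | $0$ | $0$ |

The dimension is at most $2kDh^3\le e^tt^{O(1)}$, and the numbers have $O(n)$ bits.

A set of the system meets $T$ at most once. If it contains $i\in T$, all its tested elements have $\varphi(j)=i$, so both loads are at most $1$. If it misses $T$, both loads are at most $1/b$. Hence the set is feasible.

Now let $i\neq j$ be nonadjacent, and take a test $T$ as above. If $j\in T$, the pair has load at least $3/2$. Otherwise $j$ is tested and $\varphi(j)\ne i$. In one of the two coordinates, $j$ is then at least four times the space left by $i$. So the pair is infeasible. ∎

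### 7.3 From the cube to any bin

Let $K$ be semialgebraic. Then $\Omega$ and $N$ are also semialgebraic over $\mathbb Q$. We use two standard facts [5].

- A nonempty set that is semialgebraic over $\mathbb Q$ contains a point with algebraic coordinates.
- (Łojasiewicz inequality) Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^a\le C|f|$ for some constants $a,C>0$.

In particular, $N$ is Hölder continuous on bounded subsets of $\Omega$.

**Lemma 7.3.** *Let $v_1,\dots,v_n\in K$ be given as rational combinations of fixed algebraic vectors. Suppose that every infeasible set has load at least $1+\gamma$, for a given rational $\gamma\in(0,1]$. Then we can compute, in polynomial time, rational items with the same feasible sets.*

*Proof.* Compute rational $v_i'\in\Omega$ within distance $\xi/n$ of $v_i/(1+\gamma/2)$. To stay in $\Omega$, add a small multiple of a fixed interior vector before rounding.

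The scaling alone gives feasible sets load at most $1-\gamma/3$, and infeasible sets load at least $1+\gamma/3$. The sums of feasible sets and of minimal infeasible sets lie in the bounded set $K+K$. By Hölder continuity, a choice of $\xi$ polynomial in $\gamma$ changes their loads by less than $\gamma/3$. All other infeasible sets stay infeasible by monotonicity. ∎

*Proof of Theorem 1.1(b).* Let $t=\lfloor\ln\kappa-c_2\ln\ln\kappa\rfloor$, so that $e^tt^{c_2}\le\kappa$. Choose algebraic vectors $u_1,\dots,u_\kappa$ as in Definition 1.1. Map each vector $a$ from Lemma 7.2 to $\sum_ja_ju_j$. By (1.1), feasible sets are preserved. Apply Lemma 7.3 with $\gamma=1/(kb^{n+1})$, of which every load is an integer multiple.

The resulting instance has $\mathrm{Opt}\le M$ in the Yes case and $\mathrm{Opt}>tM$ in the No case. Moreover $\mathrm{Opt}\ge|U|/(kD)$, which grows with the instance.

On large Yes instances, an algorithm with asymptotic ratio $t-1$ uses at most $(t-\frac12)M$ bins, and so distinguishes the two cases. If it is randomized, it uses at most $tM$ bins with probability at least $1/(2t)$, which gives RP = NP. Finally, $t-1\ge\ln\kappa-c\ln\ln\kappa$ for an absolute constant $c$. ∎

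### 7.4 Convex bins

*Proof of Theorem 1.4.* If $N$ is linear, the problem is classical bin packing with sizes $N(v_i)$. These lie in a fixed number field, and the APTAS of [10] applies.

Otherwise $N$ is not additive, so some $a,b\in\Omega$ have $N(a+b)<N(a)+N(b)$. The part of $K$ in the planar cone generated by $a,b$ is compact and convex. It strictly contains the triangle with vertices $0$, $a/N(a)$ and $b/N(b)$.

A compact convex set is the closed convex hull of its exposed points. So this part of $K$ has an exposed point $p$ strictly inside the planar cone. A short vector $q$ along the exposing line satisfies
$$N(p)=1,\qquad p\pm q\in\Omega,\qquad 1<N(p+\lambda q)\le\tfrac43\ \text{ for }0<|\lambda|\le1 .$$
These conditions are semialgebraic, so we may take $p,q$ algebraic. By the Łojasiewicz inequality, $N(p+\lambda q)-1$ is at least a positive constant times a fixed power of $|\lambda|$.

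Consider items $(p+\lambda_iq)/4$ with $|\lambda_i|\le1$. Any three fit in a bin, and five or more have load at least $5/4$. Four fit exactly when their $\lambda_i$ sum to zero.

As in [22, 18], we reduce from bounded 3-dimensional matching, here using the 4-Partition gadget of [13]. There are three ground sets, each a copy of $[n]$, and $M$ triples. Every element lies in at least one and at most $B$ triples. For some absolute constants $B$ and $\epsilon_1>0$, it is NP-hard to distinguish instances with a perfect matching from instances where every matching has at most $(1-\epsilon_1)n$ triples [17].

Create $4M$ vectors in $\mathbb Z^7$:

- A triple $(i_1,i_2,i_3)$ gives $(-1,-1,-1,-i_1,-i_2,-i_3,0)$.
- Element $i$ of ground set $j$ gets one copy for each triple containing it. Each copy has $1$ in position $j$ and $i$ in position $3+j$.
- One copy of each element is *primary* and has $0$ in position $7$. The other copies have $1$, $1$ or $-2$ there, for $j=1,2,3$ respectively.

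All remaining entries are zero. Four vectors sum to zero exactly when they are a triple and one copy of each of its elements, with all three copies primary or none.

Read the vectors as integers in base $10n$, and divide by $(10n)^7$ to obtain the $\lambda_i$. This preserves which quadruples sum to zero. Lemma 7.3 then applies with an inverse polynomial $\gamma$.

A perfect matching gives a packing in $M$ bins. In the other case, at least $\epsilon_1n$ primary copies lie in bins with at most three items. So the number of bins is at least
$$M+\frac{\epsilon_1n}{12}\ge\Big(1+\frac{\epsilon_1}{12B}\Big)M.$$
Any $\epsilon_0<\epsilon_1/(12B)$ works. ∎

## 8 Conclusion

For semialgebraic bins, the best randomized approximation ratio is $(1\pm o(1))\ln\kappa$ as $\kappa$ grows, unless RP = NP. An additive gap of $O(\ln\ln\kappa)$ remains. Our bounds do not give exact thresholds for small $\kappa$, and they do not improve the known ratios for 2-VP and 3-VP.

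It would be interesting to classify the nonconvex bins that admit an APTAS. Unbounded bins are another natural target, since the argument of Lemma 4.2 still solves the configuration LP for them while the compactness arguments of Section 5 fail.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998).

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. Syst. Sci., 74 (2008).

[3] N. Bansal, A. Caprara, and M. Sviridenko, *A new approximation method for set covering problems, with applications to multidimensional bin packing*, SIAM J. Comput., 39 (2009).

[4] N. Bansal, M. Eliáš, and A. Khan, *Improved approximation for vector bin packing*, SODA 2016.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] J. Byrka, F. Grandoni, T. Rothvoss, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM, 60 (2013).

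[7] C. Chekuri and S. Khanna, *On multidimensional packing problems*, SIAM J. Comput., 33 (2004).

[8] K. Elbassioni and T. T. Nguyen, *Approximation algorithms for binary packing problems with quadratic constraints of low cp-rank decompositions*, Discrete Appl. Math., 230 (2017).

[9] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998).

[10] W. Fernandez de la Vega and G. S. Lueker, *Bin packing can be solved within 1+ε in linear time*, Combinatorica, 1 (1981).

[11] M. L. Fredman, J. Komlós, and E. Szemerédi, *Storing a sparse table with O(1) worst case access time*, J. ACM, 31 (1984).

[12] A. M. Frieze and M. R. B. Clarke, *Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses*, European J. Oper. Res., 15 (1984).

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[14] N. Karmarkar and R. M. Karp, *An efficient approximation scheme for the one-dimensional bin-packing problem*, FOCS 1982.

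[15] A. Kulik, M. Mnich, and H. Shachnai, *Improved approximations for vector bin packing via iterative randomized rounding*, FOCS 2023; arXiv:2205.12828.

[16] V. S. A. Kumar, S. Arya, and H. Ramesh, *Hardness of set cover with intersection 1*, ICALP 2000.

[17] E. Petrank, *The hardness of approximation: gap location*, Comput. Complexity, 4 (1994).

[18] A. Ray, *There is no APTAS for 2-dimensional vector bin packing: Revisited*, Inform. Process. Lett., 183 (2024).

[19] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[20] S. Sandeep, *Almost optimal inapproximability of multidimensional packing problems*, FOCS 2021; arXiv:2101.02854.

[21] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, STOC 2001.

[22] G. J. Woeginger, *There is no asymptotic PTAS for two-dimensional vector packing*, Inform. Process. Lett., 64 (1997).
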